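\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{When is the Gibbs flow onto?\\ A sharp tail condition for unbiased transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi_0$ be a prior on $\R^d$ and $L$ a bounded likelihood. The Gibbs flow of Heng, Doucet
and Pokern moves prior samples along an ordinary differential equation built from full conditional
distributions, and importance weights then correct its error. The correction is valid only if the
flow map is onto, up to a null set. We study this property for the flow with one-dimensional
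components, assuming that the model is positive, that the model and the velocity field are
continuously differentiable, and that $\log L$ is $\pi_0$-integrable. The flow then exists almost
everywhere without a Lyapunov condition, but it can fail to be onto even when that condition holds.
Suppose that $L$ is a product of bounded factors, each involving at most $k$ coordinates, and that
$\pi_0(-\log L>v)\le e^{-G(v)}$ for large $v$, with $G$ non-decreasing and unbounded. We prove
that the flow is onto for all such models if and only if
$\int_1^\infty G(v)v^{-2+1/k}\dd v=\infty$. Under Gaussian priors, the critical growth of
$-\log L$ is thus $|x|^{2k/(k-1)}$. For every Poisson regression with an intercept, a non-zero
covariate and a Gaussian prior, the exactly integrated flow gives a biased estimator of the marginal
likelihood. Lastly, for $k\ge2$ and inverse temperatures $0<s<t\le1$, the highest moment of the
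incremental weight that is finite in all models has order exactly $\{1-(s/t)^{k-1}\}^{-1}$.
\end{abstract}

\noindent{\small\textbf{Keywords}: Gibbs flow; Importance sampling; Mass transport;
Normalizing constants; Quasi-invariance.}

\section{Introduction}

Many Monte Carlo methods for Bayesian inference approach the posterior through the tempered
distributions $\pi_t\propto\pi_0L^t$, $t\in[0,1]$, and use importance weights to account for the
lag of the samples \cite{neal,ddj}. The lag can be reduced by pushing the samples along a
velocity field \cite{vj}, which in recent work is usually learned \cite{amd,nets}. The Gibbs flow
of Heng, Doucet and Pokern \cite{hdp} needs no training. Each coordinate receives the velocity that
would transport its own full conditional distribution if the other coordinates stood still, and
this velocity involves only one-dimensional integrals.

Weights can correct the density of a proposal only on the set that the proposal reaches. Two
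properties of the flow are therefore needed. Trajectories started from the prior should exist until
time one, and almost every point should be the endpoint of such a trajectory. The first property is
established in \cite[Proposition 3]{hdp} under a Lyapunov condition. The second enters
\cite[Section 4.2]{hdp} through the statement that the flow maps are then diffeomorphisms of
$\R^d$. If it fails, the marginal likelihood is underestimated by the posterior probability of the
region that is missed. In statistical physics, a deficit of this kind in Jarzynski's equality is
called absolute irreversibility \cite{mfu}.

There is a general theory of flows that are invertible almost everywhere. It goes back to Cruzeiro
\cite{cruzeiro} and rests on exponential integrability of the divergence of the velocity field
relative to a reference measure; see also \cite{af}. Clop, Jiang, Mateu and Orobitg \cite{cjmo}
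allow the Gaussian divergence to have tails $\exp(-cv/\log v)$, for fields growing at most like
$|x|\log|x|$, and show in \cite{cjmo2} that uniqueness for general non-smooth fields can fail with
any higher power of the logarithm. For the Gibbs flow at time zero, the relevant divergence is
generally as large as the log-likelihood. These criteria therefore do not cover the quartic or
Poisson log-likelihoods used in \cite{hdp}. To our knowledge, the range of the Gibbs flow has not
been studied before.

In this article, we determine how far the validity of the Gibbs flow extends. We work throughout
with one-dimensional components and under the regularity assumptions of
Section~\ref{sec:setting}. The Lyapunov condition turns out to be unnecessary for existence
(Proposition~\ref{prop:exist}) and insufficient for surjectivity: in a three-dimensional model with
Gaussian full conditionals, it holds while the range of the flow has arbitrarily small posterior
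probability (Proposition~\ref{prop:example}). Our main result is a necessary and sufficient
condition for surjectivity over classes of models defined by a tail bound
(Theorem~\ref{thm:main}). If each likelihood factor involves at most $k\ge2$ coordinates, a prior
tail $\exp(-v^{1-1/k}/\log v)$ for the negative log-likelihood is always admissible, whatever the
dimension and the dependence in the prior. The tail $\exp(-v^{1-1/k}/\log^{1+\epsilon}v)$ is not,
even for a standard Gaussian prior and a strongly log-concave likelihood. We also find the optimal
moment bound for the incremental weights (Theorem~\ref{thm:moments}), and show that surjectivity
fails in every Poisson regression with an intercept, a non-zero covariate and a Gaussian prior
(Theorem~\ref{thm:poisson}).

Our statements about bias concern the exactly integrated flow. The scan integrator of \cite{hdp},
with each coordinate update solved exactly, is unbiased. We show that its weights can then have
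no finite moment of order greater than one, on any time grid.

Section~\ref{sec:flow} introduces the flow, establishes its existence and gives the explicit
example. Section~\ref{sec:sharp} presents the sharp condition. Section~\ref{sec:samplers} treats
the resulting samplers, and Section~\ref{sec:applications} treats specific models. Proofs are
collected in the Appendix.

\section{Transport with the Gibbs flow}\label{sec:flow}

\subsection{Models and velocity field}\label{sec:setting}

Multiplying $L$ by a constant does not affect the flow, so we take $L\le1$ and write
\[
V=-\log L\ge0,\qquad \gamma_t=\pi_0e^{-tV},\qquad Z(t)=\int\gamma_t,\qquad \pi_t=\gamma_t/Z(t).
\]
The marginal likelihood is $Z=Z(1)$. We use the same symbol for a density and its measure, and
omit Lebesgue measure from integrals over subsets of $\R^d$. Our time variable is the inverse
temperature itself; a schedule $\lambda(t)$ as in \cite{hdp} only reparameterizes the trajectories.
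Let $P_{t,i}\varphi(x)=\int\varphi(u,x_{-i})\pi_t(u|x_{-i})\dd u$ denote expectation under the
$i$th full conditional, and let $e_i$ be the $i$th basis vector. The Gibbs velocity field is
\begin{align}
f_i(t,x)&=\frac1{\gamma_t(x)}\int_{-\infty}^{x_i}\{V(u,x_{-i})-P_{t,i}V(x)\}\gamma_t(u,x_{-i})\dd u
\label{eq:f}\\
&=-\int_0^\infty\{V(x+re_i)-P_{t,i}V(x)\}\frac{\gamma_t(x+re_i)}{\gamma_t(x)}\dd r .\label{eq:fright}
\end{align}
We call a model \emph{regular} if it satisfies the following conditions:
\begin{description}
\item[A1.] (model) $\pi_0$ and $L\le1$ are positive and continuously differentiable on $\R^d$, and
$\int V\pi_0<\infty$;
\item[A2.] (velocity field) the integrals defining $f$ converge, and
$f\in C^1([0,1]\times\R^d,\R^d)$.
\end{description}
Assumption A1 follows from the standing assumptions of \cite{hdp}, and A2 is the smoothness
assumption of \cite[Proposition 3]{hdp} for $\lambda(t)=t$. By differentiation under the integral,
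both hold if $\pi_0$ is a non-degenerate Gaussian, $V\ge0$ is $C^1$, and
$V+|\nabla V|\le Ce^{C|x|}$. This covers all our examples.

We say that a model has \emph{order $k$} if $V$ is a finite sum of non-negative continuous
functions, each depending on at most $k$ coordinates. Every model has order $d$, and the definition
places no restriction on the prior. The order controls the residual in Liouville's equation,
\begin{equation}\label{eq:R}
R_t=\frac{\partial_t\gamma_t+\nabla\cdot(\gamma_tf)}{\gamma_t}=-V+\sum_{i=1}^d(V-P_{t,i}V).
\end{equation}

\begin{lemma}\label{lem:basic}
In a regular model of order $k$,
\begin{equation}\label{eq:Rbounds}
R_t\le(k-1)V,\qquad \int e^{t|R_t|/d}\gamma_t\le2 .
\end{equation}
Moreover, for every interval $I$ of positive length,
\begin{equation}\label{eq:interval}
tP_{t,i}V(x)\le\sup_{u\in I}tV(u,x_{-i})-\log\pi_0(I|x_{-i}).
\end{equation}
\end{lemma}

\subsection{Flow maps, weights and existence}

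For $s,t\in[0,1]$, in either order, let $D_{s,t}$ be the open set of points $x$ such that the
solution of $x'(u)=f(u,x(u))$, $x(s)=x$, exists at time $t$. Denote its position at that time by
$T_{s,t}(x)$. The map $T_{s,t}$ is a $C^1$-diffeomorphism from $D_{s,t}$ onto $D_{t,s}$. By
Liouville's formula for the Jacobian, its importance weight is
\begin{equation}\label{eq:w}
w_{s,t}(x)=\frac{\gamma_t(T_{s,t}(x))\det\nabla T_{s,t}(x)}{\gamma_s(x)}
=\exp\int_s^tR_u(T_{s,u}(x))\dd u .
\end{equation}
For measurable $\varphi\ge0$, a change of variables gives
\begin{equation}\label{eq:cov}
\int_{D_{s,t}}(\varphi\circ T_{s,t})\,w_{s,t}\,\gamma_s=\int_{D_{t,s}}\varphi\,\gamma_t .
\end{equation}

The Lyapunov condition of \cite{hdp} asks for a $C^1$ function $W$ tending to infinity such that
$\langle\nabla W,f(t,\cdot)\rangle\le0$ outside a fixed ball for all $t$. It already fails in
Gaussian models. If $\pi_0=\mathcal N(0,I_2)$ and $V=|x|^2/2+\rho x_1x_2$ with $1/2<\rho<1$, then
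$f(0,x)=(\rho-1/2)x$ on the line $x_2=-x_1$. Our first result removes the condition.

\begin{prop}\label{prop:exist}
In a regular model, $\R^d\setminus D_{s,t}$ is Lebesgue-null for all $s\in[0,1]$ and $t\in(0,1]$.
In particular, the Gibbs flow exists on $[0,1]$ for $\pi_0$-almost every initial position.
\end{prop}

The only case left out is that of trajectories run backwards to time zero. Define the
\emph{missed set}
\[
B_t=\R^d\setminus D_{t,0}=\R^d\setminus T_{0,t}(D_{0,t}).
\]
We say that the flow is \emph{onto} if $B_1$ is null. Let
$\hat Z=N^{-1}\sum_{j=1}^Nw_{0,1}(X^j)$ for independent prior samples $X^j$. By \eqref{eq:cov},
\begin{equation}\label{eq:bias}
\E\hat Z=Z\{1-\pi_1(B_1)\},
\end{equation}
which is an instance of the identity in \cite{mfu}. Hence $\hat Z$ is unbiased, or consistent as
$N\to\infty$, exactly when the flow is onto. Otherwise, the weighted samples approximate the
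posterior conditioned on the complement of $B_1$.

\subsection{A flow that misses most of the posterior}

For $d\ge2$ and $n\ge1$, consider
\begin{equation}\label{eq:model}
\pi_0=\mathcal N(0,I_d),\qquad V(x)=\frac12|x|^2+\frac n2(x_1x_2\cdots x_d)^2 .
\end{equation}
The last term corresponds to $n$ unit-variance Gaussian observations of the product of the
parameters, with sample mean zero. Write $q_i=n\prod_{j\ne i}x_j^2$. The full conditionals are
$\mathcal N(0,(1+t+tq_i)^{-1})$, so that
\begin{equation}\label{eq:fmodel}
f_i(t,x)=-\frac{1+q_i}{2(1+t+tq_i)}\,x_i .
\end{equation}
The model is regular, its likelihood vanishes at infinity, and the Lyapunov condition holds with
$W(x)=|x|^2$. It thus satisfies all hypotheses of \cite[Proposition 3]{hdp}.

\begin{prop}\label{prop:example}
In model \eqref{eq:model} with $d=3$, the set $B_t$ contains $\{x:t\min_iq_i>1\}$ for every
$t\in(0,1]$. Moreover, $\E\hat Z/Z=O(1/\log n)$ as $n\to\infty$.
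\end{prop}

The example also suggests the general threshold. Where $tV$ dominates the log-prior, a single
coordinate moves so as to keep $tV$ nearly constant. When $k$ coordinates act on the same term,
each makes the whole adjustment, and $V$ behaves like $t^{-k}$. Backwards in time, $tV$ then grows
like $V^{1-1/k}$. The prior can end this regime only if its negative logarithm grows about as fast.

\section{A sharp condition for the flow to be onto}\label{sec:sharp}

Let $k\ge1$ and let $G:[0,\infty)\to[0,\infty)$ be non-decreasing and unbounded. Denote by
$\mathcal M(k,G)$ the class of regular models of order $k$, in any dimension, such that
\[
\pi_0(V>v)\le e^{-G(v)}\quad\text{for all sufficiently large }v .
\]

\begin{thm}\label{thm:main}
The Gibbs flow is onto for every model in $\mathcal M(k,G)$ if and only if
\begin{equation}\label{eq:test}
\int_1^\infty\frac{G(v)}{v^{2-1/k}}\dd v=\infty .
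\end{equation}
If the integral is finite, $\mathcal M(k,G)$ contains a model with $d=k$,
$\pi_0=\mathcal N(0,I_k)$ and a smooth strongly convex $V$, for which $B_t$ has non-empty interior
for every $t\in(0,1]$.
\end{thm}

The necessity of \eqref{eq:test} is a statement about the class; an individual model with heavier
tails may still have a flow that is onto. For $k=1$ the condition always holds, so the flow is onto
in every regular model of order one. As $k\to\infty$ it formally becomes
$\int^\infty G(v)v^{-2}\dd v=\infty$, whose borderline $G(v)=v/\log v$ is the scale found in
\cite{cjmo,cjmo2}. The power gained at finite $k$ comes from the damping factor $e^{-tV}$ in
$\gamma_t$. The proof combines this damping with the prior tail in the monotone quantity
\eqref{eq:Q}.

\begin{cor}\label{cor:gauss}
Let $k\ge2$ and $q>0$. The Gibbs flow is onto for every regular model of order $k$ with a Gaussian
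prior and $V(x)=O(1+|x|^q)$ if and only if $q\le2k/(k-1)$.
\end{cor}

Below the threshold, the same arguments determine how quickly mass can be lost.

\begin{prop}\label{prop:rate}
Let $G(v)=cv^\beta$ with $c>0$ and $0<\beta<1-1/k$. For every model in $\mathcal M(k,G)$, there is
$c_1>0$ such that $\pi_t(B_t)\le\exp(-c_1t^{-\beta/(1-\beta)})$ for all small $t>0$. For some model
in the class, there is $c_2<\infty$ such that $\pi_t(B_t)\ge\exp(-c_2t^{-\beta/(1-\beta)})$ for
all small $t>0$.
\end{prop}

\section{Gibbs flow samplers}\label{sec:samplers}

\subsection{Time discretization and moments of the weights}

Suppose that the flow is not onto, and that a sequence of numerical schemes has non-negative weights
with mean $Z$ that converge almost everywhere to $w_{0,1}$. By \eqref{eq:bias}, no subsequence is
uniformly integrable, so every moment of order greater than one tends to infinity.

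More can be said about the scan integrator of \cite[Section 4.1]{hdp} when each coordinate update
is solved exactly. For $0\le s<t\le1$, let $\Psi_i$ be the flow of the field $f_ie_i$ from $s$ to
$t$. This flow preserves the conditional quantile of $x_i$. It is therefore a diffeomorphism of
$\R^d$ that transports $\pi_s(\cdot|x_{-i})$ to $\pi_t(\cdot|x_{-i})$. Set
$\Phi_{s,t}=\Psi_d\circ\cdots\circ\Psi_1$, and let $\bar w_{s,t}$ be the ratio in \eqref{eq:w} with
$\Phi_{s,t}$ in place of $T_{s,t}$.

\begin{thm}\label{thm:moments}
Let $0<s<t\le1$, $d\ge2$, and set $r_k=\{1-(s/t)^{k-1}\}^{-1}$ for $k\ge2$.
\begin{enumerate}
\item[(i)] In every regular model of order $k\ge2$,
\[
\int w_{s,t}^{\,r_k}\,\gamma_s\le1\qquad\text{and}\qquad\int\bar w_{s,t}^{\,r_d}\,\gamma_s\le1 .
\]
\item[(ii)] In model \eqref{eq:model}, which has order $k=d$, both $\int w_{s,t}^{\,r}\gamma_s$ and
$\int\bar w_{s,t}^{\,r}\gamma_s$ are infinite for every $r>r_d$.
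\item[(iii)] In model \eqref{eq:model}, for every grid $0=t_0<\dots<t_M=1$, the weight of
$\Phi_{t_{M-1},t_M}\circ\cdots\circ\Phi_{t_0,t_1}$ has mean $Z$ under $\pi_0$ and no finite moment
of order greater than one.
\end{enumerate}
\end{thm}

Exponents of a similar form, with an Orlicz norm of the divergence in place of $(k-1)\log(t/s)$,
appear in \cite[Theorem 3.1]{cjmo}. Here the endpoint is attained, the bound does not depend on
the model, and the exponent is optimal.

Finite variance of $w_{s,t}$ under $\pi_s$ is therefore guaranteed for all regular models of order
$k\ge2$ if and only if
\[
t/s\le2^{1/(k-1)}.
\]
The same holds for $\bar w_{s,t}$ with $k=d$. The quadratic schedule of \cite{hdp} gives the inverse
temperatures $t_m=(m/M)^2$, and $(1+1/m)^{2d-2}>2$ whenever $1\le m\le2d-2$. In model
\eqref{eq:model}, the steps from these $t_m$ have infinite variance under $\pi_{t_m}$ however large
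$M$ is. By contrast, the incremental weights $L^{t-s}$ of annealed importance sampling are bounded.

\subsection{Markov chain Monte Carlo moves and a delayed start}

Suppose that the exact flow is interleaved with $\pi_{t_m}$-invariant kernels at the times
$0<t_1<\dots<t_M=1$. After the first flow step, the weighted law of a particle is $\gamma_{t_1}$
restricted to the complement of $B_{t_1}$. The remaining steps act linearly on this measure. They
send $\gamma_{t_1}$ to $\gamma_1$ by Proposition~\ref{prop:exist}, and their weights are positive.
Hence no choice of kernels removes the bias. If the kernels draw exactly from $\pi_{t_m}$, the
relative deficit is $\pi_{t_1}(B_{t_1})$, which is the quantity estimated in
Proposition~\ref{prop:rate}.

There is a simple remedy. Hold the particles still until a time $s\in(0,1)$, assign them the weight
$L^s$, and only then start the flow. By Proposition~\ref{prop:exist}, the weight $L^sw_{s,1}$ has
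mean $Z$ in every regular model. For order $k\ge2$, its moment of order $(1-s^{k-1})^{-1}$ is at
most one by Theorem~\ref{thm:moments}.

\section{Applications}\label{sec:applications}

\subsection{Cox processes and the banana-shaped posterior}

In the log-Gaussian Cox model of \cite[Section 5.3]{hdp}, initialized from the prior, each Poisson
factor involves one coordinate. The model has order one, so its flow is onto despite the
exponential growth of $V$ and the dependence in the prior. The banana-shaped example in the
appendix of \cite{hdp} has a Gaussian prior on $\R^2$ and a quartic $V$. It lies exactly at the
threshold of Corollary~\ref{cor:gauss}, and its flow is also onto.

\subsection{Poisson regression}

The conclusion changes when Poisson factors involve several coordinates. Let $d\ge2$ and write
$x=(x_1,y)$, where $x_1$ is an intercept and $y\in\R^{d-1}$. We observe $n\ge1$ independent Poisson
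counts with means $\exp(x_1+\langle\xi_j,y\rangle)$, for covariates
$\xi_1,\dots,\xi_n\in\R^{d-1}$.

\begin{thm}\label{thm:poisson}
Suppose that some $\xi_j$ is non-zero. For all observed counts and every non-degenerate Gaussian
prior, $B_1$ has non-empty interior. Consequently $\E\hat Z<Z$.
\end{thm}

The theorem does not quantify the bias for a given dataset, and it may be small. It does, however,
compound with dimension. For $m$ independent copies of the model, the flow acts on each copy
separately, so $\E\hat Z/Z$ decays exponentially in $m$.

\appendix

\section{Existence of the flow and the explicit example}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Write $V=\sum_jV_j$, where $V_j\ge0$ depends on a set $S_j$ of at most $k$ coordinates. The
difference $V_j-P_{t,i}V_j$ vanishes for $i\notin S_j$ and is at most $V_j$ for $i\in S_j$. Summing
in \eqref{eq:R} gives $R_t\le(k-1)V$.

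Equation \eqref{eq:R} also gives $-\sum_iP_{t,i}V\le R_t\le dV$. By Jensen's inequality,
\[
e^{t|R_t|/d}\le e^{tV}+\frac1d\sum_{i=1}^dP_{t,i}e^{tV}.
\]
Both terms on the right have $\gamma_t$-integral $\int\pi_0=1$. Finally,
\[
e^{tP_{t,i}V(x)}\le P_{t,i}e^{tV}(x)=\Big(\int e^{-tV(u,x_{-i})}\pi_0(u|x_{-i})\dd u\Big)^{-1},
\]
and restricting the integral to $I$ yields \eqref{eq:interval}.
\end{proof}

The next proof follows the principle, due to \cite{cruzeiro}, that an exponentially integrable
divergence prevents explosion. For the Gibbs flow, the required integrability is automatic at
positive times.

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Choose an even $\chi\in C^1(\R)$ with $\chi(0)=0$ that increases to infinity on $[0,\infty)$,
slowly enough that $\int\chi(x_i)^2\pi_0<\infty$ for all $i$. We use \eqref{eq:f} for $x_i<0$ and
\eqref{eq:fright} for $x_i>0$. Tonelli's theorem and the Cauchy--Schwarz inequality give
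\[
\int|\chi'(x_i)f_i(t,x)|\gamma_t\le\int\chi(x_i)|V-P_{t,i}V|\gamma_t
\le\Big(\int\chi(x_i)^2\pi_0\Big)^{1/2}\Big(\int V^2e^{-tV}\pi_0\Big)^{1/2}\le\frac Ct .
\]
Fix $0<a\le s\le1$, put $c=a/d$, and let
$F_u(x)=e^{c|R_u(x)|}+\sum_i|\chi'(x_i)f_i(u,x)|$. The last display and \eqref{eq:Rbounds} show
that $\int_a^1\int F_u\gamma_u\dd u<\infty$. Let $I(x)=\{u\in[a,1]:x\in D_{s,u}\}$ be the interval
of existence. By \eqref{eq:cov} and Tonelli's theorem, for almost every $x$ the function
\[
\phi(u)=F_u(T_{s,u}(x))\,w_{s,u}(x)
\]
is integrable on $I(x)$. Fix such an $x$ and set $\ell(u)=\log w_{s,u}(x)$. Then $\ell(s)=0$ and
$\ell'(u)=R_u(T_{s,u}(x))$, so
\[
c|\ell'|+\ell\le e^{c|\ell'|+\ell}\le\phi,\qquad\text{whence}\qquad c|\ell'|\le|\ell|+\phi .
\]
By Gronwall's lemma, $\ell$ is bounded on $I(x)$. It follows that $F_u(T_{s,u}(x))$ is integrable on
$I(x)$. This function bounds the absolute value of the derivative of $\sum_i\chi(x_i(u))$ along the
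trajectory. The trajectory is therefore bounded, and $I(x)=[a,1]$. This proves the result for $s>0$.

For $s=0$, local existence gives $\R^d=\bigcup_{m\ge1}D_{0,1/m}$. Each set
$D_{0,1/m}\setminus D_{0,1}$ is null, as the diffeomorphism $T_{0,1/m}$ maps it into the null set
$\R^d\setminus D_{1/m,1}$. Thus $D_{0,1}$, which is contained in every $D_{0,t}$, has full measure.
\end{proof}

To follow a trajectory backwards from time $t$, we write the current time as $\tau=te^{-\sigma}$
with $\sigma\ge0$, so that
\begin{equation}\label{eq:back}
\frac{\mathrm dx}{\mathrm d\sigma}=-\tau f(\tau,x).
\end{equation}
If the starting point lies outside $B_t$, the solution exists for all $\sigma\ge0$ and is bounded.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
As long as $\tau\min_iq_i>1$, equations \eqref{eq:fmodel} and \eqref{eq:back} give
\[
\frac{\mathrm d}{\mathrm d\sigma}\log(\tau q_i)
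=-1+\sum_{j\ne i}\frac{\tau(1+q_j)}{1+\tau(1+q_j)}>-1+\frac12+\frac12=0 .
\]
The inequality $\tau\min_iq_i>1$ therefore persists. It is incompatible with a bounded trajectory as
$\tau\to0$, which proves the first claim.

By \eqref{eq:bias} and symmetry, $\E\hat Z/Z\le3\pi_1(q_1\le1)$. Let $Y$ be the absolute value of
the product of two independent $\mathcal N(0,1/2)$ variables. Integrating out $x_1$ gives
\[
\pi_1(q_1\le1)=\frac{\E[(2+nY^2)^{-1/2};\,nY^2\le1]}{\E[(2+nY^2)^{-1/2}]} .
\]
The density of $Y$ is $(4/\pi)\int_0^\infty e^{-u^2-y^2/u^2}u^{-1}\dd u$, which is comparable to
$\log(1/y)$ on $(0,1/2]$. The numerator is thus $O(n^{-1/2}\log n)$. For large $n$, the denominator
is at least
\[
c\int_{n^{-1/2}}^{1/2}\frac{\log(1/y)}{\sqrt n\,y}\dd y\ge c'n^{-1/2}\log^2n .\qedhere
\]
\end{proof}

\section{Sufficiency of the tail condition}\label{app:suff}

Consider a model in $\mathcal M(k,G)$ whose flow is not onto. We show that \eqref{eq:test} fails.

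\paragraph{Smoothing the tail bound.}
Set $G$ to zero on a bounded interval, so that the tail bound holds for all $v\ge0$, and extend it
by zero to $v<0$. Let $\Gamma$ be the convolution of $G/2$ with a smooth probability density
supported in $[1,2]$. Then $\Gamma$ is smooth and non-decreasing, vanishes on $[0,1]$, and satisfies
$G(v-2)/2\le\Gamma(v)\le G(v)/2$. Condition \eqref{eq:test} implies
\begin{equation}\label{eq:test2}
\int_0^\infty u^{1/k-1}\Gamma'(u)\dd u=\infty .
\end{equation}
Indeed, this integral equals $\lim_{u\to\infty}\Gamma(u)$ if $k=1$, and
$(1-1/k)\int_0^\infty\Gamma(u)u^{1/k-2}\dd u$ if $k\ge2$.

\paragraph{Evolution of the missed mass.}
Let $b(t)=\gamma_t(B_t)\le1$. A point $x\in D_{1,t}$ lies in $B_1$ if and only if
$T_{1,t}(x)\in B_t$. By Proposition~\ref{prop:exist} and \eqref{eq:cov},
\[
b(t)=\int_{B_1}w_{1,t}\,\gamma_1>0,\qquad t\in(0,1].
\]
We have $\partial_tw_{1,t}=(R_t\circ T_{1,t})w_{1,t}$, and $\int|R_t|\gamma_t\le2d/t$ by
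\eqref{eq:Rbounds}. Fubini's theorem shows that $b$ is locally Lipschitz on $(0,1]$ and that, for
almost every $t$,
\begin{equation}\label{eq:bprime}
b'(t)=\int_{B_t}R_t\gamma_t\le(k-1)\int_{B_t}V\gamma_t .
\end{equation}
Since $f$ is bounded on compact subsets of $[0,1]\times\R^d$, any fixed ball lies in $D_{t,0}$ for
all small $t$. Therefore
\begin{equation}\label{eq:bzero}
b(t)\le\pi_0(B_t)\to0\qquad\text{as }t\to0 .
\end{equation}

For every $v\ge0$,
\[
\int_{B_t}V\gamma_t\le v\,b(t)+e^{-tv}\int(V-v)_+e^{-t(V-v)}\pi_0 .
\]
The last integral is at most $\int V\pi_0$, and also at most $e^{-G(v)}/t$. We bound it by the
geometric mean of these two quantities. With $A=(k-1)(\int V\pi_0)^{1/2}$, inequality
\eqref{eq:bprime} gives, for almost every $t$ and all $v\ge0$,
\begin{equation}\label{eq:bineq}
b'(t)\le(k-1)v\,b(t)+At^{-1/2}e^{-tv-\Gamma(v)} .
\end{equation}

\paragraph{A monotone quantity.}
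Put $\mathcal E(t)=1+2A\sqrt t-\log b(t)$, and define $v(t)>0$ by
\begin{equation}\label{eq:vdef}
t\,v(t)+\Gamma(v(t))=\mathcal E(t).
\end{equation}
As $t+\Gamma'\ge t>0$, the function $v(t)$ is well defined and locally Lipschitz on $(0,1]$. By
\eqref{eq:bzero}, $v(t)\to\infty$ as $t\to0$. Take $v=v(t)$ in \eqref{eq:bineq} and use
$e^{-\mathcal E}\le b$. This gives $\mathcal E'\ge-(k-1)v$ almost everywhere. Now define
\begin{equation}\label{eq:Q}
Q(t)=kt\,v(t)^{1/k}+\int_0^{v(t)}u^{1/k-1}\Gamma'(u)\dd u .
\end{equation}
Differentiating \eqref{eq:vdef} gives $\mathcal E'=v+(t+\Gamma'(v))v'$, and hence
\[
Q'=v^{1/k-1}\{kv+(t+\Gamma'(v))v'\}=v^{1/k-1}\{(k-1)v+\mathcal E'\}\ge0 .
\]
Thus $Q(s)\le Q(t)$ for $0<s<t\le1$. Letting $s\to0$, we obtain
\begin{equation}\label{eq:Qlower}
\int_0^\infty u^{1/k-1}\Gamma'(u)\dd u\le Q(t)<\infty .
\end{equation}
So \eqref{eq:test2} fails, and therefore so does \eqref{eq:test}. This proves sufficiency in
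Theorem~\ref{thm:main}.\qed

\section{Necessity of the tail condition}\label{app:nec}

Assume that the integral in \eqref{eq:test} is finite. Then $k\ge2$, and we put
$\alpha=1-1/k\in[1/2,1)$.

\paragraph{The model.}
Increasing $G$ makes the class smaller, and changing $G$ on a bounded interval has no effect.
Adding $v^{1/4}$ if necessary, we may therefore assume that $G$ is right-continuous, vanishes on
$[0,1)$, and eventually exceeds a positive power of $v$. Finiteness of the integral gives
$G(v)=o(v^\alpha)$ and $\int u^{-\alpha}\dd G(u)<\infty$. Define
\[
\psi(v)=12k\int_{[1,\infty)}\frac{v}{v+u}\dd G(u),\qquad J(v)=\int_v^\infty\psi(u)u^{-1-\alpha}\dd u .
\]
The function $\psi$ is smooth on $(-1,\infty)$, with $\psi(0)=0$ and $\psi'>0$. For $v\ge0$,
inspection of the integrand shows that
\begin{equation}\label{eq:psi}
0\le-v\psi''(v)\le2\psi'(v),\qquad\psi(v/2)\ge4kG(v).
\end{equation}
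Moreover $J$ is finite, because $\int_0^\infty v^{-\alpha}(v+u)^{-1}\dd v$ is a finite constant
times $u^{-\alpha}$. On $\R^k$, set
\[
z=x_1+\dots+x_k,\qquad g(z)=\psi^{-1}(z^2),\qquad V(x)=g(z)+\tfrac12|x|^2,\qquad
\pi_0=\mathcal N(0,I_k).
\]
The function $g$ is smooth, even and convex, so $V$ is strongly convex. By \eqref{eq:psi}, $g$ has
polynomial growth, and by convexity so does $g'$. The model is therefore regular. It belongs to
$\mathcal M(k,G)$, since for large $v$
\[
\pi_0(V>v)\le\pi_0(z^2>\psi(v/2))+\pi_0(|x|^2>v)\le2e^{-2G(v)}+2^{k/2}e^{-v/4}\le e^{-G(v)} .
\]
For $z>0$, convexity and $g(0)=0$ give $zg'\ge g$. Differentiating $\psi(g(z))=z^2$ twice and using
\eqref{eq:psi}, we find
\begin{equation}\label{eq:g}
g''=\frac{g'}z-\frac{\psi''(g)}{\psi'(g)}\,g'^2\le\frac{3g'^2}{g}.
\end{equation}

\begin{lemma}\label{lem:ridge}
Let $C_0=g(1)+10$, $\tau\in(0,1]$ and $x\in(0,\infty)^k$ with $z\ge1$. If
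$\eta=z^2/(\tau g(z))$ satisfies $C_0\eta\le1/2$, then for every $i$
\[
-\tau f_i(\tau,x)\ge(1-C_0\eta)\,g(z)/g'(z).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:interval} to $I=[x_i-z,x_i-z+1]$. For $u\in I$, the coordinates of $(u,x_{-i})$ have
sum in $[0,1]$, and $|u|\le z$, $|x_{-i}|\le z$. Hence $V\le g(1)+z^2$ there, and
$-\log\pi_0(I|x_{-i})\le1+z^2/2$. It follows that $\tau P_{\tau,i}V(x)\le(g(1)+3)z^2$, so
\begin{equation}\label{eq:gap}
V(x+re_i)-P_{\tau,i}V(x)\ge\{1-(g(1)+3)\eta\}\,g(z)>0,\qquad r\ge0 .
\end{equation}
Let $H(r)=-\log\gamma_\tau(x+re_i)$, so that $H'(r)=(1+\tau)(x_i+r)+\tau g'(z+r)$. For $r\ge0$ we
have $\tau g'(z+r)\ge\tau g(z)/z=z/\eta$. Together with \eqref{eq:g}, this gives
\[
H'(0)\le(1+2\eta)\tau g'(z),\qquad
\frac{H''(r)}{H'(r)^2}\le\frac{2\eta^2}{z^2}+\frac3{\tau g(z)}\le5\eta .
\]
The derivative of $-e^{-H}/H'$ is $(1+H''/H'^2)e^{-H}$. Consequently
\[
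\int_0^\infty e^{H(0)-H(r)}\dd r\ge\frac1{(1+5\eta)H'(0)}\ge\frac{1-7\eta}{\tau g'(z)} .
\]
Substituting this bound and \eqref{eq:gap} into \eqref{eq:fright} proves the lemma.
\end{proof}

\paragraph{Escape of backward trajectories.}
Fix $t\in(0,1]$. We claim that $B_t$ contains every $x\in(0,\infty)^k$ with $z>1$ for which
$v=g(z)/2$ satisfies
\begin{equation}\label{eq:escape}
t\,v^{1/k}\ge4C_0J(v).
\end{equation}
Since \eqref{eq:escape} holds for all large $z$, the claim completes the proof of
Theorem~\ref{thm:main}.

Follow \eqref{eq:back} from such a point, with $v$ held at its initial value. Consider the maximal
initial interval on which the trajectory stays in $(0,\infty)^k$, $z(\sigma)>1$ and
\begin{equation}\label{eq:boot}
g(z(\sigma))>u(\sigma):=ve^{k\sigma}.
\end{equation}
By concavity, $\psi(u)/u$ is non-increasing. On this interval we therefore have
\[
\eta=\frac{\psi(g(z))}{\tau g(z)}\le\bar\eta(\sigma):=
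\frac{\psi(u(\sigma))\,u(\sigma)^{-\alpha}}{t\,v^{1/k}} .
\]
As $\psi$ is increasing, $\psi(u)u^{-\alpha}\le\alpha J(u)\le J(v)$ for $u\ge v$. Hence
\eqref{eq:escape} implies
\[
C_0\bar\eta\le\frac14,\qquad kC_0\int_0^\infty\bar\eta\dd\sigma=\frac{C_0J(v)}{t\,v^{1/k}}\le\frac14 .
\]
By Lemma~\ref{lem:ridge}, all coordinates increase with $\sigma$, and
$(\mathrm d/\mathrm d\sigma)\log g(z)\ge k(1-C_0\bar\eta)$. Thus
$g(z(\sigma))\ge2e^{-1/4}u(\sigma)$. Since $2e^{-1/4}>1$, none of the conditions defining the
interval can fail while the trajectory exists. By \eqref{eq:boot}, the trajectory cannot both exist
for all $\sigma$ and be bounded. Hence $x\in B_t$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
A Gaussian prior and $V=O(1+|x|^q)$ give a tail bound with $G(v)=cv^{2/q}$ for some $c>0$. This
satisfies \eqref{eq:test} exactly when $q\le2k/(k-1)$. For larger $q$, apply the construction above
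with $G(v)=v^\beta$ and $\beta=2/q$. Then $\psi(v)\asymp v^\beta$ and $g(z)\asymp|z|^q$ at infinity.
As $q>2$, the resulting model has $V=O(1+|x|^q)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
If the flow is onto, the formula for $b(t)$ in Appendix~\ref{app:suff} shows that every $B_t$ is
null. Otherwise, \eqref{eq:Q} and \eqref{eq:Qlower} give, for small $t$,
\[
kt\,v(t)^{1/k}\ge\int_{v(t)}^\infty u^{1/k-1}\Gamma'(u)\dd u\ge c'v(t)^{\beta+1/k-1}.
\]
Hence $\mathcal E(t)\ge tv(t)\ge c''t^{-\beta/(1-\beta)}$. The upper bound follows from the
definition of $\mathcal E$ and $Z(t)\ge Z$.

For the lower bound, the model constructed above has $g(z)\asymp z^{2/\beta}$ and
$J(v)\asymp v^{\beta-\alpha}$ at infinity. By \eqref{eq:escape}, $B_t$ contains $[\rho,\rho+1]^k$
for $\rho=Ct^{-\beta/(2-2\beta)}$ with $C$ large. On this cube
$-\log\gamma_t=O(t^{-\beta/(1-\beta)})$, and $\pi_t\ge\gamma_t$.
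\end{proof}

\section{Moments of the weights}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(i)]
Let $\theta=(s/t)^{k-1}$. On the full-measure set $D_{s,t}$, define for $u\in[s,t]$
\[
p_u=w_{s,u}\gamma_s,\qquad h_u=p_u\,e^{uV\circ T_{s,u}}=(\pi_0\circ T_{s,u})\det\nabla T_{s,u}.
\]
Then $\int h_u\le1$. By \eqref{eq:Rbounds} and \eqref{eq:w},
$u\,\partial_u\log p_u\le(k-1)(\log h_u-\log p_u)$, that is,
\[
\partial_u(u^{k-1}\log p_u)\le(k-1)u^{k-2}\log h_u .
\]
Integrating from $s$ to $t$ and applying Jensen's inequality yields
\begin{equation}\label{eq:interp}
p_t\le\gamma_s^{\theta}\,\bar h^{1-\theta},\qquad
\bar h=\int_s^t\frac{(k-1)u^{k-2}}{t^{k-1}-s^{k-1}}\,h_u\dd u .
\end{equation}
Since $r_k(1-\theta)=1$, this says that $w_{s,t}^{\,r_k}\gamma_s\le\bar h$, and $\int\bar h\le1$.

For the scan, let $\Theta_i=\Psi_i\circ\cdots\circ\Psi_1$, with $\Theta_0$ the identity, and put
$p_{u,i}=(\gamma_u\circ\Theta_i)\det\nabla\Theta_i$. The map $\Psi_i$ transports the $i$th
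conditional exactly. Therefore $p_{t,i}/p_{s,i-1}$ is the ratio of the integrals of $\gamma_t$ and
$\gamma_s$ along a line, which is at most one. Using $\gamma_s=\gamma_t^{s/t}\pi_0^{1-s/t}$, we get
\[
p_{s,i}=p_{t,i}^{s/t}\,p_{0,i}^{1-s/t}\le p_{s,i-1}^{s/t}\,p_{0,i}^{1-s/t}.
\]
Iterating gives $\bar w_{s,t}\gamma_s=p_{t,d}\le p_{s,d-1}\le\gamma_s^\theta\bar h^{1-\theta}$, where
now $\theta=(s/t)^{d-1}$ and $\bar h$ is a weighted geometric mean of the probability densities
$p_{0,1},\dots,p_{0,d-1}$. Again $\int\bar h\le1$, and we conclude as after \eqref{eq:interp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(ii)--(iii)]
By \eqref{eq:fmodel}, $|f_i(u,x)|\le|x_i|/(2u)$, so $T_{s,t}$ is a diffeomorphism of $\R^d$ for
$s>0$. Let $T$ be any of the maps under consideration, from time $s$ to time $t$, and let $w$ be its
weight. In (iii) we take $s=0$ and $t=1$. For the cube $K_\rho=[\rho,\rho+1]^d$ and $r>1$,
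H\"older's inequality gives
\begin{equation}\label{eq:holder}
\gamma_t(K_\rho)\le\Big(\int w^r\gamma_s\Big)^{1/r}\gamma_s(T^{-1}K_\rho)^{1-1/r}.
\end{equation}
As $\rho\to\infty$, we have $-\log\gamma_t(K_\rho)\sim nt\rho^{2d}/2$.

Both the backward flow and the maps $\Psi_i^{-1}$ leave positive coordinates at least as large as
before. Starting from $K_\rho$, we thus have $q_i\ge\rho^{2d-2}$ throughout. The map $\Psi_i^{-1}$
multiplies $x_i$ by $\{(1+t+tq_i)/(1+s+sq_i)\}^{1/2}$. For $s>0$, this formula and
\eqref{eq:fmodel} show that $\Phi_{s,t}^{-1}$ and $T_{s,t}^{-1}$ multiply each coordinate by
$(t/s)^{1/2}(1+o(1))$, uniformly on $K_\rho$. Hence
\[
-\log\gamma_s(T^{-1}K_\rho)\ge s\inf_{T^{-1}K_\rho}V\ge(1+o(1))\,(t/s)^{d-1}\,nt\rho^{2d}/2 .
\]
If $\int w^r\gamma_s<\infty$, then \eqref{eq:holder} forces $(1-1/r)(t/s)^{d-1}\le1$, that is,
$r\le r_d$. This proves (ii).

In (iii), the weight has mean $Z$ because $T$ is a diffeomorphism of $\R^d$. After inverting all
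scans except the first, every coordinate is still at least $\rho$. In the inverse of $\Phi_{0,t_1}$,
the map $\Psi_d^{-1}$ produces $x_d\ge t_1^{1/2}\rho^d$, and $\Psi_{d-1}^{-1}$ then produces
$x_{d-1}\ge t_1\rho^{2d-1}$. Therefore $\pi_0(T^{-1}K_\rho)\le\exp(-t_1^2\rho^{4d-2}/2)$. As
$4d-2>2d$, inequality \eqref{eq:holder} implies $\int w^r\pi_0=\infty$ for every $r>1$.
\end{proof}

\section{Backward trajectories in Poisson regression}

We prove Theorem~\ref{thm:poisson}. Take $L$ to be the product of the Poisson probabilities, so that
$V\ge0$ and the model is regular. Then $V$ is the sum of an affine function and
\[
S(x)=e^{x_1+F(y)},\qquad F(y)=\log\sum_{j=1}^ne^{\langle\xi_j,y\rangle}.
\]
The function $F$ is convex with bounded first and second derivatives. For $t\in(0,1]$, write
\[
H=-\log\gamma_t,\qquad\Lambda=tS(x),\qquad a_i=-tf_i(t,x),\qquad
\omega_i=\partial_{x_i}F\quad(i\ge2).
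\]
Constants $c,C>0$ depend only on the model, unless a subscript indicates otherwise.

\paragraph{Step 1: the speeds are bounded.}
We use a comparison that also underlies the asymmetric Brascamp--Lieb inequality of \cite{mo}. The
linear operator
\[
\mathcal A_i\varphi(x)=\frac1{\gamma_t(x)}\int_{x_i}^\infty
\{\varphi(u,x_{-i})-P_{t,i}\varphi(x)\}\gamma_t(u,x_{-i})\dd u
\]
is non-negative on functions that are non-decreasing in $x_i$. It satisfies
$\mathcal A_i(\partial_{x_i}H)=1$ and $\mathcal A_i(tV)=a_i$. The covariates take finitely many
values, so $|\partial_{x_i}S|\le C\partial_{x_i}^2S$. The prior gives
$\partial_{x_i}^2H\ge c+t\partial_{x_i}^2S$. Hence $|t\partial_{x_i}V|\le C\partial_{x_i}^2H$, and
both functions $C\partial_{x_i}H\pm tV$ are non-decreasing in $x_i$. It follows that
$a=(a_1,\dots,a_d)$ satisfies
\begin{equation}\label{eq:speed}
|a|\le C_*\quad\text{on }(0,1]\times\R^d
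\end{equation}
for some constant $C_*$.

In Steps 2--4 we assume, for a large constant $K\ge1$, that
\begin{equation}\label{eq:region}
\Lambda>K(1+|x|)^2,\qquad F(y)>1+\log n .
\end{equation}

\paragraph{Step 2: the intercept.}
Apply \eqref{eq:interval} to $I=[-F(y)-1,-F(y)]$. For $u\in I$, we have $S(u,y)\le1$ and
$|u|\le C(1+|x|)$. This gives $tP_{t,1}V\le C(1+|x|)^2$. By \eqref{eq:region}, for all $r\ge0$,
\begin{align*}
tV(x+re_1)-tP_{t,1}V(x)&\ge\Lambda e^r-C(1+|x|)^2(1+r)\ge(1-C/K)\Lambda e^r,\\
H(x+re_1)-H(x)&\le\Lambda(e^r-1)+C(1+|x|)r+Cr^2\le(1+C/K)\Lambda(e^r-1).
\end{align*}
For $K>C$, substituting these bounds into \eqref{eq:fright} and integrating yields
\begin{equation}\label{eq:a1}
a_1\ge\frac{1-C/K}{1+C/K}.
\end{equation}

\paragraph{Step 3: one slope.}
Fix $\epsilon>0$. We show that if $i\ge2$, $|\omega_i|\ge\epsilon$ and $K\ge K_\epsilon$, then
\begin{equation}\label{eq:ai}
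\omega_ia_i\ge c|\omega_i|^3,
\end{equation}
with $c$ independent of $\epsilon$. Reflecting the $i$th coordinate changes the signs of both
$\omega_i$ and $a_i$, so we may assume $\omega=\omega_i\ge\epsilon$. Let $\kappa\ge1$ bound
$|\partial_{x_i}F|$ and $\partial_{x_i}^2F$. For $-\omega/\kappa\le r\le-\omega/(2\kappa)$,
\[
tS(x+re_i)\le\Lambda e^{\omega r+\kappa r^2/2}\le\Lambda e^{-3\omega^2/(8\kappa)}
\le\Lambda(1-c\omega^2).
\]
The corresponding interval has length at least $\epsilon/(2\kappa)$ and lies within distance one of
$x_i$. Thus \eqref{eq:interval} gives
$tP_{t,i}V\le\Lambda(1-c\omega^2)+C_\epsilon(1+|x|)^2$.

For large $K$ we have $t\partial_{x_i}V(x)\ge\Lambda\epsilon-C>0$. By convexity,
$tV(x+re_i)\ge tV(x)\ge\Lambda-C(1+|x|)$ for $r\ge0$. If $K_\epsilon$ is large enough, it follows
that
\[
tV(x+re_i)-tP_{t,i}V(x)\ge c\omega^2\Lambda/2,\qquad r\ge0 .
\]
Moreover $|\partial_{x_i}H|\le C\Lambda$ within distance one of $x$, so $H(x+re_i)-H(x)\le C$ for
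$0\le r\le1/\Lambda$. Restricting \eqref{eq:fright} to this range gives $a_i\ge c\omega^2$, which
proves \eqref{eq:ai}.

\paragraph{Step 4: all slopes together.}
Let $\mathcal C=\{y:\langle\xi_j,y\rangle\le0\text{ for all }j\}$. Hoffman's bound \cite{hoffman}
states that the distance to the non-empty solution set of a finite system of linear inequalities is
at most a constant times the largest violation. Under \eqref{eq:region}, it gives
\[
\operatorname{dist}(y,\mathcal C)\le C\max_j\langle\xi_j,y\rangle_+\le CF(y).
\]
Since $F$ is convex and $F\le\log n$ on $\mathcal C$,
\[
|\nabla F(y)|\ge\frac{F(y)-\log n}{CF(y)}\ge\frac1{C(1+\log n)} .
\]
Thus $\max_{i\ge2}|\omega_i|\ge\delta_0$, where $\delta_0>0$ depends only on the model. Take
$\epsilon\le\delta_0$. We use \eqref{eq:ai} for the indices with $|\omega_i|\ge\epsilon$ and
\eqref{eq:speed} for the others, and obtain
$\sum_{i\ge2}\omega_ia_i\ge c\delta_0^3-dC_*\epsilon$. Choose $\epsilon$ small and then $K$ large.
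Together with \eqref{eq:a1}, this gives a $\delta>0$ such that \eqref{eq:region} implies
\begin{equation}\label{eq:drift}
\sum_{i\ge2}\omega_ia_i\ge2\delta,\qquad a_1\ge1-\delta .
\end{equation}

\paragraph{Step 5: escape.}
Let $U$ be the open set of points that satisfy \eqref{eq:region} at $t=1$ and
$1+|x|>2C_*/\delta$. It is non-empty: take $y$ to be a large multiple of a non-zero $\xi_j$, and then
take $x_1$ large. Follow \eqref{eq:back} from a point of $U$, with current time $e^{-\sigma}$. As
long as \eqref{eq:region} holds, \eqref{eq:drift} gives
\[
\frac{\mathrm dF}{\mathrm d\sigma}\ge2\delta,\qquad
\frac{\mathrm d\log\Lambda}{\mathrm d\sigma}=-1+a_1+\frac{\mathrm dF}{\mathrm d\sigma}\ge\delta .
\]
On the other hand, \eqref{eq:speed} and the definition of $U$ give
\[
(1+|x(\sigma)|)^2\le(1+|x(0)|)^2(1+\delta\sigma/2)^2\le(1+|x(0)|)^2e^{\delta\sigma}.
\]
So neither $F$ nor $\Lambda/(1+|x|)^2$ falls below its initial value, and \eqref{eq:region} holds
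for all $\sigma\ge0$. Then $S(x(\sigma))\ge\Lambda(\sigma)\to\infty$, and the trajectory is
unbounded. Hence $U\subset B_1$, and $\E\hat Z<Z$ by \eqref{eq:bias}.\qed

\end{document}
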